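\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=26mm,vmargin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definitions}[theorem]{Definitions}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A power index with bounded gains from splitting and merging\\ and no annexation paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the players of a weighted voting game are paid by the Shapley-Shubik or the Banzhaf index, splitting into two can at most double a player's payoff. Merging two players, however, can multiply their payoff by a factor that grows with the size of the game. We ask whether this is true of every normalized symmetric index that ignores dummies, and show that it is not. We introduce the \emph{bribery index}, which pays each player its expected share of the cheapest bribe that overturns a random vote when the voters have random prices. In every simple game, splitting into $k$ players multiplies this payoff by at most $k$, and no index has a smaller constant. Merging $k\geq2$ players multiplies it by at most $(k+1)2^{k-2}$, which is $3$ for a pair. This constant is tight for the bribery index, although we do not know the best constant over all indices. Annexation never hurts the annexer, and the annexation non-monotonicity paradox of Aziz and Paterson cannot occur. In contrast, if an index on all simple games pays each player according to its own swings alone, then a merging pair can gain a factor linear in the number of players. For weighted voting games with weights in binary, we approximate the new index additively in randomized polynomial time.
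\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a weighted voting game (WVG), a bill passes when the weights of its supporters reach a quota. A power index can be used to divide a fixed prize among the players. They may then try to enlarge their shares by splitting into several identities, by merging into a bloc, or by annexing the weight of others.

Bachrach and Elkind \cite{BE} studied splitting for the Shapley-Shubik index. Aziz and Paterson \cite{AP} studied it for the Banzhaf index, and also considered merging and annexation. They remarked on the resemblance between the bounds for the two indices. In both cases a split into two gains at most a factor of $2$, while it can lose a factor that tends to infinity with the number of players. A merge undoes a split, so a large loss from splitting is a large gain from merging. Under either index, two players can therefore be paid an arbitrarily large multiple of their joint payoff for appearing under one name.

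Is this a feature of these two indices, or of dividing a prize by voting power? We ask whether \emph{some} power index keeps the effect of every split and merge of a pair within a constant factor. The obvious candidates do not qualify. Payment in proportion to weight rewards players who can never affect the outcome. The probabilistic Banzhaf index is neutral to the merging of a pair, but its values do not add up to the prize. Normalizing it destroys the neutrality and also allows annexation to hurt the annexer.

We give an index for which merging a pair always multiplies its payoff by a factor between $1/2$ and $3$, and for which annexation never hurts. Each player votes by tossing a coin and draws a random price. An outsider then reverses the result as cheaply as possible by buying votes. A player's index is the expected fraction of the outsider's money that it receives.

\subsection{Outline}

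Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:index} defines the bribery index and proves its monotonicity. Section~\ref{sec:split} deduces the results on annexation and the optimal bound for splitting. Section~\ref{sec:merge} contains the main result, Theorem~\ref{thm:merge}, which determines the worst-case gain of $k$ merging players under the new index. It also gives lower bounds for other indices. Section~\ref{sec:complexity} deals with computation, and the last section lists the questions left open.

\section{Preliminaries}\label{sec:prelim}

For a vector $x$ indexed by players and a coalition $S$, we write $x(S)=\sum_{i\in S}x_i$.

\begin{definitions}
A \emph{simple game} on a finite set $N$ is a non-decreasing function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $X$ \emph{wins} if $v(X)=1$ and \emph{loses} otherwise. In the \emph{WVG} $[q;w_1,\ldots,w_n]$, where $w_i\geq0$ and $0<q\leq w(N)$, the winning coalitions are those with $w(X)\geq q$. A \emph{swing} of player $i$ is a losing coalition $X$ such that $X\cup\{i\}$ wins. A player with no swings is a \emph{dummy}. The \emph{dual} of $v$ is the simple game $v^d(X)=1-v(N\setminus X)$.
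\end{definitions}

\begin{definitions}
A \emph{power index} $\psi$ assigns to every simple game $v$ payoffs $\psi_i(v)\geq0$, $i\in N$, such that:
\begin{enumerate}
\item the payoffs add up to $1$;
\item renaming the players permutes the payoffs accordingly;
\item a dummy receives $0$, and deleting it leaves the other payoffs unchanged.
\end{enumerate}
We write $\psi_S(v)=\sum_{i\in S}\psi_i(v)$. The \emph{Banzhaf index} pays in proportion to the number of swings. The \emph{Shapley-Shubik index} pays $i$ the probability that its predecessors in a uniformly random ordering form a swing of $i$.
\end{definitions}

\begin{definitions}
\emph{Merging} a nonempty coalition $S$ gives the game $v_{\&S}$ on $(N\setminus S)\cup\{\&S\}$ defined by
\[
v_{\&S}(X)=v(X),\qquad v_{\&S}(X\cup\{\&S\})=v(X\cup S)\qquad(X\subseteq N\setminus S).
\]
Conversely, $v$ arises from $v_{\&S}$ by \emph{splitting} the player $\&S$ into the members of $S$. In a WVG these operations add and divide weights. For a merge or a split we compare $\psi_{\&S}(v_{\&S})$ with $\psi_S(v)$. When $i\in S$ \emph{annexes} $S\setminus\{i\}$, we compare $\psi_{\&S}(v_{\&S})$ with $\psi_i(v)$.
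\end{definitions}

Merging commutes with duality: $(v_{\&S})^d=(v^d)_{\&S}$.

\section{Related work}\label{sec:related}

The closest work is that of Aziz, Bachrach, Elkind and Paterson \cite{ABEP}, which combines and extends \cite{AP,BE}. Let $n$ be the number of players before a split into two. For the Shapley-Shubik index, the worst-case gain is a factor of $2n/(n+1)$ and the worst-case loss is a factor of $(n+1)/2$. For the Banzhaf index, the gain is at most $2$, while the loss is at most $n$ and can be of order $\sqrt n$. Lasisi and Lasisi \cite{LL} give bounds on merging for the same two indices. Gafni, Lavi and Tennenholtz \cite{GLT} compare the aggregate power of large players with their share of the weight, and apply this to splitting. Rey and Rothe \cite{RR} prove PP-hardness results for beneficial splitting and merging. These papers analyse given indices. We know of no earlier index, in the above sense, that has been shown to bound the gains from both splitting and merging independently of $n$.

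Exact neutrality has been studied axiomatically. Lehrer \cite{Leh} characterizes the probabilistic Banzhaf value by its behaviour when two players merge. Knudsen and \O sterdal \cite{KO} give possibility and impossibility results on merging-proofness and splitting-proofness in balanced and convex games. Felsenthal and Machover \cite{FM} require that annexing a player or receiving weight should not reduce power. The Shapley-Shubik index meets these requirements and the Banzhaf index does not. Our Proposition~\ref{prop:mono} establishes a property of this kind, which is also close to Young's coalitional monotonicity \cite{Y85}.

Several ingredients of our definition have precedents. Young \cite{Y78} relates power to the incomes of voters who sell their votes to a lobbyist, with strategically chosen prices. Deegan and Packel \cite{DP} divide the prize equally within a random minimal winning coalition. Chockler and Halpern \cite{CH} measure responsibility by the number of changes needed to make an agent critical, and Abizadeh and Vetta \cite{AV} also give credit to voters who are not decisive. Cheapest bribery with individual prices is studied algorithmically by Faliszewski, Hemaspaandra and Hemaspaandra \cite{FHH}.

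\section{The bribery index}\label{sec:index}

\subsection{Definition}

\begin{definitions}
Let each player $i$ vote yes with probability $1/2$ and have a \emph{price} $c_i$ uniform on $[0,1]$, with all votes and prices independent. Let $Y$ be the set of yes-voters. A set $B\subseteq N$ \emph{overturns} the vote if $v(Y\triangle B)\neq v(Y)$, where $\triangle$ denotes symmetric difference. Let $B^*$ be the overturning set of least total price. The \emph{bribery index} of $i$ is
\[
\gamma_i(v)=\E\left[\frac{c_i\,\mathbf 1\{i\in B^*\}}{c(B^*)}\right].
\]
\end{definitions}

One of $Y$ and $N\setminus Y$ overturns the vote, and the empty set does not. With probability one, all prices are positive and different sets have different total prices. We assume this throughout, so $B^*$ is well defined and nonempty.

The shares add up to $1$ for every choice of votes and prices, and the definition does not depend on names. A dummy never belongs to $B^*$, and its vote does not affect which sets overturn the vote. Hence $\gamma$ is a power index.

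Let $\lambda_i(v)$ be the part of the expectation that comes from losing sets $Y$. The set $Y$ wins in $v$ exactly when $N\setminus Y$ loses in $v^d$, and the same sets overturn these two votes. Therefore
\begin{equation}\label{eq:dual}
\gamma_i(v)=\lambda_i(v)+\lambda_i(v^d).
\end{equation}
If $Y$ loses and $B$ overturns the vote, then so does $B\setminus Y$. In that case $B^*$ consists of no-voters.

Fix a coalition $S$. The votes and prices of the players outside $S$ form the \emph{environment} of $S$. Let $Y_0$ be the set of yes-voters outside $S$. For $T\subseteq S$, put
\begin{equation}\label{eq:A}
A(T)=\min\{c(B): B\subseteq N\setminus(S\cup Y_0),\ v(Y_0\cup T\cup B)=1\},
\end{equation}
with $\min\emptyset=\infty$. This is the cost of passing the bill by buying outsiders when its supporters in $S$ are $T$. The function $A$ is non-increasing, $A(S)$ is finite, and $A(T)=0$ exactly when $Y_0\cup T$ wins. For $0\leq a\leq b\leq\infty$ with $a$ finite, define
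\[
H(a,b)=\int_0^{\min(1,\,b-a)}\frac{t}{t+a}\,dt .
\]

\begin{lemma}\label{lem:formula}
With $S=\{i\}$, we have $\lambda_i(v)=\frac12\,\E\,H\bigl(A(\{i\}),A(\emptyset)\bigr)$, where the expectation is over the environment. Moreover, $\gamma_i(v)>0$ unless $i$ is a dummy.
\end{lemma}

\begin{proof}
Fix the environment and let $a=A(\{i\})$ and $b=A(\emptyset)$. There is a contribution to $\lambda_i$ only if $i$ votes no, which has probability $1/2$. Suppose that it does. If $b=0$, the bill passes, so the contribution is $0=H(0,0)$. If $b>0$, the bill fails. The cheapest overturning set containing $i$ then costs $c_i+a$, and the cheapest one avoiding $i$ costs $b$. So $i$ receives the share $c_i/(c_i+a)$ if $c_i<b-a$, and nothing otherwise. Integrating over $c_i$ gives $H(a,b)$.

If $Y_0$ is a swing of $i$, then $a=0<b$ and $H(a,b)>0$. This proves the last claim.
\end{proof}

\begin{example}
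Consider player $2$ in $v=[3;2,1,1]$, whose dual is $[2;2,1,1]$. In $v$, two of the four vote patterns of the other players contribute, with $(a,b)=(0,c_3)$ and $(c_1,c_1+c_3)$. In $v^d$, two patterns contribute, with $(a,b)=(0,c_1)$ and $(\min(c_1,c_3),c_1)$. The four means of $H$ are $\frac12$, $\frac23(1-\ln2)$, $\frac12$ and $\frac1{12}$. Thus $\gamma_2(v)=\frac7{32}-\frac{\ln2}{12}\approx0.161$. The Shapley-Shubik index of this player is $1/6$ and its Banzhaf index is $1/5$.
\end{example}

\subsection{Monotonicity}

Let $u$ and $v$ be simple games on $N$. We say that the change from $v$ to $u$ \emph{favours} $i$ if $u(X)\geq v(X)$ whenever $i\in X$, and $u(X)\leq v(X)$ whenever $i\notin X$.

\begin{proposition}\label{prop:mono}
If the change from $v$ to $u$ favours $i$, then $\gamma_i(u)\geq\gamma_i(v)$. The inequality is strict unless $u=v$.
\end{proposition}

\begin{proof}
In each environment of $\{i\}$, the change can only lower $A(\{i\})$ and can only raise $A(\emptyset)$. The function $H$ is non-increasing in its first argument and non-decreasing in its second. Hence $\lambda_i(u)\geq\lambda_i(v)$. The change from $v^d$ to $u^d$ also favours $i$, so \eqref{eq:dual} gives the inequality.

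Suppose that $u\neq v$. After passing to the duals if necessary, there is a coalition $X$ with $i\notin X$, $v(X)=1$ and $u(X)=0$. When $Y_0=X$, we have $A(\{i\})=A(\emptyset)=0$ in $v$, but $A(\{i\})=0<A(\emptyset)$ in $u$. So $H$ increases strictly on an event of positive probability.
\end{proof}

In a WVG, moving weight from $j$ to $i$ favours $i$, and moving it back favours $j$. So the recipient of weight never loses and the donor never gains. It also follows that $w_i\geq w_j$ implies $\gamma_i(v)\geq\gamma_j(v)$. Indeed, $i$ receives $\gamma_j(v)$ in the game with these two weights exchanged, and moving $w_i-w_j$ from $j$ to $i$ restores $v$.

\section{Annexation and splitting}\label{sec:split}

Under the Banzhaf index, a player can lose by annexing another \cite{FM}. It can also do worse by annexing a heavier player than by annexing a lighter one, which is the annexation non-monotonicity paradox of \cite{AP}. Neither happens under the bribery index.

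\begin{proposition}\label{prop:annex}
\begin{enumerate}
\item In any simple game, if $i\in S$ then $\gamma_{\&S}(v_{\&S})\geq\gamma_i(v)$. Equality holds exactly when all members of $S\setminus\{i\}$ are dummies.
\item In any WVG, if $i,j,l$ are distinct and $w_j\geq w_l$, then
$\gamma_{\&\{i,j\}}(v_{\&\{i,j\}})\geq\gamma_{\&\{i,l\}}(v_{\&\{i,l\}})$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, define $u$ on $N$ by $u(X)=v(X\cup S)$ if $i\in X$, and $u(X)=v(X\setminus S)$ otherwise. This is $v_{\&S}$ with the bloc renamed $i$ and the members of $S\setminus\{i\}$ added as dummies. The change from $v$ to $u$ favours $i$, and $u=v$ exactly when these members are already dummies in $v$. Now apply Proposition~\ref{prop:mono}.

For the second part, start from $v_{\&\{i,l\}}$ and move the weight $w_j-w_l$ from $j$ to the bloc. This favours the bloc, and the result is $v_{\&\{i,j\}}$ up to renaming.
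\end{proof}

\begin{proposition}\label{prop:split}
If a player in a simple game splits into $k$ players, their total bribery index is at most $k$ times that of the original player. No power index satisfies this bound with a constant smaller than $k$, even on WVGs.
\end{proposition}

\begin{proof}
Let $v$ be the game after the split and $S$ the set of sub-players. Summing the first part of Proposition~\ref{prop:annex} over $i\in S$ gives $\gamma_S(v)\leq k\,\gamma_{\&S}(v_{\&S})$.

For the second claim we use unanimity games, as in \cite{AP,BE}. Every power index pays $1/n$ to each of the $n$ players of $[kn;k,\ldots,k]$. If one of them splits into $k$ players of weight $1$, these receive $k/(n+k-1)$ in total. The ratio tends to $k$.
\end{proof}

\section{Merging}\label{sec:merge}

\subsection{General case}

\begin{theorem}\label{thm:merge}
Let $v$ be a simple game and $S$ a coalition of $k\geq2$ players. Then
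\[
\frac1k\,\gamma_S(v)\ \leq\ \gamma_{\&S}(v_{\&S})\ \leq\ (k+1)2^{k-2}\,\gamma_S(v).
\]
In particular, merging a pair multiplies its payoff by a factor between $1/2$ and $3$. For each $k$, both constants are asymptotically tight for $\gamma$ on WVGs.
\end{theorem}

The lower bound is Proposition~\ref{prop:split}. The idea behind the upper bound is as follows. The bloc is bought when its price is less than the saving $A(\emptyset)-A(S)$ that it offers. Along a chain of coalitions from $\emptyset$ to $S$, this saving is divided into $k$ savings offered by single players. We need to show that the single players earn enough however it is divided. The next lemma does this.

\begin{lemma}\label{lem:chain}
Let $k\geq2$, $a\geq0$ and $0=d_0\leq d_1\leq\cdots\leq d_k=m\leq1$. Then
\[
\sum_{r=1}^k\binom kr\int_0^{d_r-d_{r-1}}\frac{r\,t(1-t)^{r-1}}{t+d_{r-1}+a}\,dt
\ \geq\ \frac2{k+1}\int_0^m\frac{t}{t+a}\,dt .
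\]
\end{lemma}

\begin{proof}
Let $G_r(x)=\int_0^x rt(1-t)^{r-1}dt$, so that $G_r(1)=1/(r+1)$. For $s,x\in[0,1]$,
\begin{equation}\label{eq:scale}
G_r(sx)=s^2\int_0^x rt(1-st)^{r-1}dt\geq s^2G_r(x).
\end{equation}
We first show that, for $\delta_1,\ldots,\delta_k\geq0$ with sum $s\leq1$,
\begin{equation}\label{eq:linear}
\sum_{r=1}^k\binom kr G_r(\delta_r)\geq\frac{s^2}{k+1}.
\end{equation}
The case $s=0$ is trivial, and by \eqref{eq:scale} the remaining cases reduce to $s=1$. Put $z=\delta_1+\cdots+\delta_{k-1}$, so that $\delta_k=1-z$. By \eqref{eq:scale} and the Cauchy-Schwarz inequality,
\[
\sum_{r=1}^{k-1}\binom krG_r(\delta_r)\geq\sum_{r=1}^{k-1}\binom kr\frac{\delta_r^2}{r+1}\geq\frac{z^2}{R},
\qquad\text{where }R=\sum_{r=1}^{k-1}\frac{r+1}{\binom kr}=\sum_{r=1}^{k-1}\frac{k+1}{\binom{k+1}{r+1}} .
\]
The term $r=k-1$ of $R$ equals $1$. Each of the other $k-2$ terms is at most $(k+1)/\binom{k+1}2=2/k$. Thus $R=1$ for $k=2$, and $R<3$ for all $k$. The remaining term of \eqref{eq:linear} is
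\[
G_k(1-z)=\frac1{k+1}-z^k\Bigl(1-\frac{kz}{k+1}\Bigr).
\]
For $k=2$, the subtracted quantity is at most $z^2$. For $k\geq3$, it is at most $z^2\cdot z(1-3z/4)\leq z^2/3$. In both cases it is at most $z^2/R$, which proves \eqref{eq:linear}.

Now define $K$ on $(0,m]$ by
\[
K(d_{r-1}+t)=\binom kr\,r\,t(1-t)^{r-1}\qquad(0<t\leq d_r-d_{r-1}).
\]
The left side of the lemma is $\int_0^mK(x)/(x+a)\,dx$. For $s\in[0,m]$, applying \eqref{eq:linear} to $\delta_r=\min(d_r,s)-\min(d_{r-1},s)$ gives
\begin{equation}\label{eq:initial}
\int_0^sK(x)\,dx\geq\int_0^s\frac{2x}{k+1}\,dx .
\end{equation}
For $y>0$, the set $I_y=\{x\in(0,m]:1/(x+a)>y\}$ is empty or is an interval with left endpoint $0$. By Tonelli's theorem and \eqref{eq:initial},
\[
\int_0^m\frac{K(x)}{x+a}\,dx=\int_0^\infty\!\!\int_{I_y}K(x)\,dx\,dy
\geq\int_0^\infty\!\!\int_{I_y}\frac{2x}{k+1}\,dx\,dy=\frac2{k+1}\int_0^m\frac{x}{x+a}\,dx. \qedhere
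\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
By \eqref{eq:dual}, and since merging commutes with duality, it suffices to prove the upper bound with $\lambda$ in place of $\gamma$. The environment of $S$ in $v$ is also the environment of $\{\&S\}$ in $v_{\&S}$. We fix it, take $A$ from \eqref{eq:A}, and put
\[
a=A(S),\qquad b=A(\emptyset),\qquad m=\min(1,b-a),\qquad d(T)=\min(A(T)-a,\,m).
\]
The function $d$ is finite and non-increasing, with $d(S)=0$ and $d(\emptyset)=m$. By Lemma~\ref{lem:formula}, $\lambda_{\&S}(v_{\&S})$ is the mean of $H(a,b)/2$. Let $L$ be the contribution to $\sum_{j\in S}\lambda_j(v)$, conditional on the environment. It is enough to show that
\begin{equation}\label{eq:goal}
L\geq 2^{-k}\cdot\frac2{k+1}\,H(a,b).
\end{equation}

Suppose that the yes-voters in $S$ form a set $T\neq S$. Let $j$ be the cheapest member of $S\setminus T$, and suppose that
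\[
c_j<d(T)-d(T\cup\{j\}).
\]
Then $d(T\cup\{j\})<m$, so $A(T\cup\{j\})=a+d(T\cup\{j\})$. Consequently
\[
A(T)\geq a+d(T)>c_j+A(T\cup\{j\})>0 .
\]
The bill therefore fails. Some overturning set costs $c_j+A(T\cup\{j\})$, while every overturning set disjoint from $S$ costs at least $A(T)$. So $B^*$ contains a member of $S$. That member is a no-voter, and its price is at least $c_j$. The total share of $S$ is thus at least
\[
\frac{c_j}{c_j+d(T\cup\{j\})+a}.
\]

Each set $T$ has probability $2^{-k}$. If $|S\setminus T|=r$, the least price in $S\setminus T$ has density $r(1-t)^{r-1}$ on $[0,1]$. The player who has this price is uniform on $S\setminus T$ and independent of its value. Hence
\[
L\geq2^{-k}\sum_{r=1}^k\ \sum_{\substack{T\subseteq S\\|S\setminus T|=r}}\frac1r\sum_{j\in S\setminus T}
\int_0^{d(T)-d(T\cup\{j\})}\frac{r\,t(1-t)^{r-1}}{t+d(T\cup\{j\})+a}\,dt .
\]
Delete the members of $S$ in uniformly random order to obtain a chain $S=T_0\supset T_1\supset\cdots\supset T_k=\emptyset$, and put $d_r=d(T_r)$. The pair $(T_r,T_{r-1})$ is uniform among the $r\binom kr$ pairs $(T,T\cup\{j\})$ in the $r$th term above. So the last inequality reads
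\[
L\geq2^{-k}\;\E\sum_{r=1}^k\binom kr\int_0^{d_r-d_{r-1}}\frac{r\,t(1-t)^{r-1}}{t+d_{r-1}+a}\,dt ,
\]
with the expectation taken over the chain. Applying Lemma~\ref{lem:chain} to each chain gives \eqref{eq:goal}.

The lower bound is tight by Proposition~\ref{prop:split}. For the upper bound, take
\begin{equation}\label{eq:tight}
v_{n,k}=[\,kn+1;\ \underbrace{k,\ldots,k}_{n},\ \underbrace{1,\ldots,1}_{k}\,]
\end{equation}
and let $S$ be the $k$ small players. A coalition wins exactly when it contains all large players and at least one small player. Merging $S$ gives a unanimity game, in which the bloc receives $1/(n+1)$.

In $v_{n,k}$ the bill passes with probability at most $2^{-n}$. When it fails, $S$ is paid only if all its members vote no, which has probability $2^{-k}$. Its share is then $c/(c+Z)$, where $c$ is the least price in $S$ and $Z$ is the total price of the large no-voters. We have $\E c=1/(k+1)$. Also, $Z$ is a sum of $n$ independent variables in $[0,1]$ with mean $1/4$. By Hoeffding's inequality, $Z\geq n/4-n^{2/3}$ except with probability $o(1/n)$. So for fixed $k$,
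\[
\gamma_S(v_{n,k})\leq(1+o(1))\,\frac{4}{2^k(k+1)\,n},
\]
and the gain from merging tends to $(k+1)2^{k-2}$.
\end{proof}

For comparison, the small players in \eqref{eq:tight} have total Shapley-Shubik index $1/\binom{n+k}k$, since one of them is pivotal exactly when they all come last. For fixed $k$, their gain from merging under that index is asymptotic to $n^{k-1}/k!$.

Any redistribution of weight inside a group is a merge followed by a split. Theorem~\ref{thm:merge} therefore covers these manipulations too. If $k\geq2$ players redistribute their weight among $k'$ identities, their total bribery index is multiplied by at most $k'(k+1)2^{k-2}$.

\subsection{Limits for other indices}

No index removes the gain from merging. On general simple games, no index bounds it independently of $k$.

\begin{proposition}\label{prop:lower}
For every power index, some pair in a WVG gains a factor of at least $3/2$ by merging. If $k-1$ is a prime power, some $k$ players in a simple game gain a factor of at least $k-1+1/k$.
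\end{proposition}

\begin{proof}
A pair in $[2;1,1,1]$ receives $2/3$. After it merges, the third player is a dummy and the bloc receives $1$.

For the second claim, let the players be the $k^2-k+1$ points of a projective plane of order $k-1$, and let a coalition win if it contains a line. There are $k^2-k+1$ lines, each with $k$ points, and each point lies on $k$ lines. So some line receives at most $k/(k^2-k+1)$. This line wins and meets every winning coalition. After it merges, all other players are dummies and the bloc receives $1$.
\end{proof}

Call a power index \emph{swing-based} if $\psi_i(u)=\psi_i(v)$ whenever $u$ and $v$ are simple games on the same players in which $i$ has the same swings. This is the marginality condition of Young \cite{Y85}. The Shapley-Shubik index satisfies it, and the condition alone forces that index's linear gain from merging.

\begin{proposition}\label{prop:swing}
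Let $\psi$ be a swing-based power index defined on all simple games. For every even $n\geq4$, there is a WVG with $n$ players in which a pair gains a factor of more than $n/8$ by merging.
\end{proposition}

\begin{proof}
Let $n=2r$. Consider a game $u$ with $r$ leaders, each of whom has $r$ followers of its own. A coalition wins if it contains all leaders, or if it contains all leaders but one and all followers of the missing leader. There are $r^2$ followers, so some follower $i$ has $\psi_i(u)\leq1/r^2$. Let $j$ be its leader, and let $P$ consist of the $r-1$ other leaders and the $r-1$ other followers of $j$. The swings of $i$ are exactly the coalitions that contain $P$ and avoid $i$ and $j$.

Now take the game $v=v_{2r-2,2}$ of \eqref{eq:tight}, with large players $P$ and small players $i$ and $j$. If the other players of $u$ are added as dummies, $i$ has the same swings as in $u$. Hence $\psi_j(v)=\psi_i(v)\leq1/r^2$. After merging, the pair receives $1/(2r-1)$. This is more than $r/4$ times $2/r^2$.
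\end{proof}

\section{Complexity of computing the payoffs}\label{sec:complexity}

In this section the weights and the quota are integers written in binary. We first consider the annexation problem of \cite{AP} for the new index.\\

\noindent
\textbf{Name}: BENEFICIAL-BRIBERY-ANNEXATION\\
\textbf{Instance}: A WVG $v$, a coalition $S$ and a player $i\in S$.\\
\textbf{Question}: Is $\gamma_{\&S}(v_{\&S})>\gamma_i(v)$?

\begin{proposition}
BENEFICIAL-BRIBERY-ANNEXATION is NP-complete. So is deciding whether a given player of a WVG has positive bribery index.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:annex} and Lemma~\ref{lem:formula}, both problems ask whether a given set of players contains a non-dummy. A swing is a certificate for this. For hardness we use the standard reduction from PARTITION. Given positive integers $a_1,\ldots,a_n$ with sum $s$, form the game $[s+1;2a_1,\ldots,2a_n,1]$ and let the first player annex the last. The last player has a swing exactly when some of the $a_j$ add up to $s/2$.
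\end{proof}

Sampling directly from the definition requires solving a knapsack problem with real prices. We show that the prices can be rounded to polynomially many values, after which dynamic programming applies. The rounding argument is that of the isolating lemma of Mulmuley, Vazirani and Vazirani \cite{MVV}.

\begin{algorithm}[thb]
\caption{EstimateBriberyIndex}\label{alg}
\textbf{Input:} A WVG $[q;w_1,\ldots,w_n]$ and $\varepsilon,\delta\in(0,1)$.

\textbf{Output:} Estimates $g_1,\ldots,g_n$ of the bribery indices.
\begin{algorithmic}[1]
\STATE $M=$ the least power of two that is at least $36n^2/\varepsilon^2$
\STATE $J=\lceil2\varepsilon^{-2}\ln(2n/\delta)\rceil$ and $g_1=\cdots=g_n=0$
\FOR{$J$ independent rounds}
\STATE choose $Y\subseteq N$ and $p\in\{1,\ldots,M\}^N$ uniformly at random
\IF{$w(Y)<q$}
\STATE find $B\subseteq N\setminus Y$ minimizing $p(B)$ subject to $w(B)\geq q-w(Y)$
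\ELSE
\STATE find $B\subseteq Y$ minimizing $p(B)$ subject to $w(B)>w(Y)-q$
\ENDIF
\STATE add $p_i/(J\,p(B))$ to $g_i$ for each $i\in B$
\ENDFOR
\RETURN $(g_1,\ldots,g_n)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Algorithm~\ref{alg} runs in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, it has $|g_i-\gamma_i(v)|\leq\varepsilon$ for every $i$.
\end{proposition}

\begin{proof}
Each minimization takes $O(n^2M)$ arithmetic operations. We process the eligible players one at a time and keep the largest attainable weight for each total price up to $nM$.

To bound the bias of one round, write $p_i=\lceil Mc_i\rceil$ with $c_i$ uniform on $[0,1]$. Put $\hat c_i=p_i/M$ and $\eta=n/M$. Then $0\leq\hat c(B)-c(B)\leq\eta$ for every set $B$.

Fix $Y$ and all prices except $c_i$. The least cost of an overturning set containing $i$, minus the least cost of one avoiding $i$, is either infinite or equal to $c_i$ plus a constant. It lies in $[-\eta,\eta]$ with probability at most $2\eta$. So, except with probability $2n\eta$, this happens for no $i$. Every overturning set $B\neq B^*$ then has $c(B)>c(B^*)+\eta$, as we see by choosing $i\in B\triangle B^*$. In that case the algorithm finds $B^*$.

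Let $\theta=\varepsilon/(6n)$. Except with probability $n\theta$, all prices are at least $\theta$. Then, for $i\in B^*$,
\[
\left|\frac{\hat c_i}{\hat c(B^*)}-\frac{c_i}{c(B^*)}\right|
=\frac1{\hat c(B^*)}\left|(\hat c_i-c_i)-\frac{c_i}{c(B^*)}\bigl(\hat c(B^*)-c(B^*)\bigr)\right|\leq\frac\eta\theta .
\]
Since shares lie in $[0,1]$, the bias is at most $2n\eta+n\theta+\eta/\theta\leq\varepsilon/2$. By Hoeffding's inequality and a union bound, all the $g_i$ are within $\varepsilon/2$ of their means with probability at least $1-\delta$.
\end{proof}

\section{Conclusions}

The unbounded gain from merging a pair is not a necessary feature of power indices. The bribery index bounds it by $3$, while keeping the optimal constant for splitting and the good behaviour of the Shapley-Shubik index under annexation. Table~\ref{tab} compares the three indices. By Proposition~\ref{prop:swing}, any index on all simple games with such a bound must let a player's payoff depend on more than its own swings.

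\begin{table}[ht]
\centering
\caption{Worst-case manipulations in WVGs. Here $n$ counts the players when the pair is merged. For the two classical indices, see \cite{ABEP,AP,BE,FM}.}
\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}\hline
&Banzhaf&Shapley-Shubik&Bribery\\ \hline
Gain from splitting in two, $n\to\infty$&$2$&$2$&$2$\\ \hline
Gain from merging a pair&$\Omega(\sqrt n)$, at most $n$&$(n+1)/2$&at most $3$\\ \hline
Annexation can hurt&yes&no&no\\ \hline
Annexation non-monotonicity&yes&no&no\\ \hline
\end{tabular}
\end{table}

We have determined the merging constant of the bribery index, but not the best merging constant over all indices. For pairs, the latter lies between $3/2$ and $3$. It would be interesting to know whether one index can hold both splitting and merging of pairs to a factor of $2$. For $k$ players, our upper bound is exponential in $k$ and the lower bound of Proposition~\ref{prop:lower} is linear. Whether some index has a merging constant polynomial in $k$ remains open.

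\end{document}
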